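# STABILITY OF LEXICOGRAPHIC COMBINATORIAL MINIMAX PROBLEMS: A CRITERION FOR PARTLY EXACT DATA AND A COMPLEXITY CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

Routes, assignments and schedules are often judged by their worst component, under several criteria ranked by importance. The costs in such models are usually estimates, although some are exact and others can err in one direction only. One wants to know whether arbitrarily small errors can make a non-optimal solution optimal, and to find this out without listing the solutions.

Emelichev and Gurevsky [1] (see also [2]) characterized five types of stability of the lexicographic minimax problem. Their Theorem 1 says that stability, strong stability and the emptiness of a certain set $U^n(A)$ are equivalent. Later work gave a quasi-stability radius for a related problem [3] and stability conditions for wide classes of criteria [4]. For polynomially solvable scalar problems, the stability radius of a given solution can be computed in polynomial time [5]. The condition $U^n(A)=\varnothing$ has two limitations. It assumes that every cost can move in both directions, and it compares pairs of solutions, of which there may be exponentially many.

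In this paper Theorem 1 of [1] is strengthened in both respects. We prove a criterion that allows exact and one-sided data and is stated in terms of single elements. We then determine the complexity of deciding stability for every finite constraint language on a finite domain that contains equality and all unary relations, and for the classical problems on graphs. For Boolean variables and unrestricted perturbations, our criterion leads to propositional abduction, which was classified in [6, 7], and in that case our borders agree with the known ones.

Let $N_m=\{1,\dots,m\}$, and let $T$ be a nonempty system of nonempty subsets of $N_m$, called trajectories. For $A=[a_{ij}]\in\mathbf R^{n\times m}$ put

$$f_i(t,A)=\max_{j\in t}a_{ij},\qquad i\in N_n .$$

The problem $Z^n(A)$ asks for the set $L^n(A)$ of trajectories at which $f=(f_1,\dots,f_n)$ attains its lexicographic minimum $v=(v_1,\dots,v_n)$.

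A *pattern* assigns to each entry one of the sets $\sigma_{ij}=\mathbf R$, $[0,\infty)$, $(-\infty,0]$, $\{0\}$. Let $\Xi(\varepsilon)$ be the set of matrices $B$ with $b_{ij}\in\sigma_{ij}$ and $|b_{ij}|<\varepsilon$ for all $i,j$. Perturbations are *unrestricted* if all $\sigma_{ij}=\mathbf R$, which is the setting of [1]. The problem is *stable* if

$$\exists\varepsilon>0\ \ \forall B\in\Xi(\varepsilon)\quad L^n(A+B)\subseteq L^n(A),$$

and *strongly stable* if

$$\exists\varepsilon>0\ \ \forall B\in\Xi(\varepsilon)\quad L^n(A+B)\cap L^n(A)\ne\varnothing .$$

Call $S\subseteq N_m$ *feasible* if it contains a trajectory. For $X\subseteq F\subseteq N_m$, an element $j\in F\setminus X$ is *essential for $(X,F)$* if there is an infeasible $S$ with $X\subseteq S\subseteq F$ such that $S\cup\{j\}$ is feasible. A *cut* of $F$ is a set $C\subseteq F$ with $F\setminus C$ infeasible. Thus $j$ is essential exactly when it lies in an inclusion-minimal cut of $F$ disjoint from $X$.

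Put

$$F_k=\{j:\ a_{ij}\le v_i\ \text{for all } i\le k\},\qquad E_i=\{j:\ a_{ij}=v_i\}.$$

Then $L^n(A)=\{t\in T:t\subseteq F_n\}$. Let $E_i^+$ and $E_i^-$ consist of those $j\in E_i$ for which the pattern lets $a_{ij}$ increase and decrease, respectively. A set $C\subseteq E_i$ is *$i$-admissible* if $C\subseteq E_i^+$ or $E_i\setminus C\subseteq E_i^-$. For $k\in N_{n-1}$ and $I\subseteq N_k$ put

$$F_{k,I}=F_k\setminus\bigcup_{i\in I}(E_i\setminus E_i^-),\qquad X_{k,I}=F_{k+1}\setminus\Big(\bigcup_{i\in I}E_i\cup\bigcup_{i\le k}E_i^+\Big).$$

**Theorem 1.** *For every problem $Z^n(A)$, $n\ge1$, and every pattern, the following are equivalent:*

*(i) the problem is stable;*

*(ii) the problem is strongly stable;*

*(iii) for every $k\in N_{n-1}$ and every union $C=C_1\cup\dots\cup C_k$ of $i$-admissible sets $C_i$, if $F_k\setminus C$ is feasible, then so is $F_{k+1}\setminus C$;*

*(iv) for every $k\in N_{n-1}$ and $I\subseteq N_k$, all elements essential for $(X_{k,I},F_{k,I})$ lie in $F_{k+1}$.*

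For unrestricted perturbations the pair in (iv) does not depend on $I$, so only $n-1$ pairs have to be examined.

Now fix a finite set $D$, $|D|\ge2$. A *language* $\Gamma$ is a finite set of relations on $D$ that contains equality and all subsets of $D$. A *$\Gamma$-system* consists of a set $V$ of variables and finitely many constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$. Its elements are the pairs in $V\times D$, and each solution $s$ gives the trajectory $\{(x,s_x):x\in V\}$. The entries of $A$ are thus the costs of giving values to variables.

A relation is *definable* if it is a projection of the solution set of a $\Gamma$-system. Let $P\subseteq D$ have two elements, written $0$ and $1$. The pair $P$ is *universal* if all relations on $P$ are definable. It is *affine* if the relation $x+y+z=0\pmod 2$ on $P$ is definable.

A *switch* is a definable relation $R\subseteq D\times P^2$, for some pair $P$, together with a value $d\in D$, such that

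$$\{(u,u'):\ (w,u,u')\in R\ \text{for some } w\ne d\}=\{(0,0),(1,1)\}$$

and one of the following holds:

(S1) $\{d\}\times P^2\subseteq R$;

(S2) $(d,1,0)\in R$, and the order $\le$ on $P$ is definable.

A universal pair yields a switch, so the four classes below partition all languages. The input consists of a solvable $\Gamma$-system, a rational matrix $A$ with any number $n$ of rows, and a pattern.

**Theorem 2.** *For every fixed language $\Gamma$, deciding stability has the following complexity.*

| Class of $\Gamma$ | Unrestricted perturbations | Arbitrary pattern |
|---|---|---|
| I. No switch, no affine pair | polynomial | polynomial |
| II. No switch, an affine pair | polynomial | coNP-complete, solvable in time $2^n\cdot\mathrm{poly}$ |
| III. A switch, no universal pair | coNP-complete | coNP-complete |
| IV. A universal pair | $\Pi_2^p$-complete | $\Pi_2^p$-complete |

*In classes III and IV hardness holds already for $n=2$ and entries in $\{0,1\}$.*

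**Theorem 3.** *(a) Let $T$ consist of the spanning trees, or of the paths between two terminals, of an undirected multigraph with $m$ edges. Once $v$ is known, stability is decidable in time $O(nm)$ for unrestricted perturbations and in time $O(2^n nm)$ for arbitrary patterns. For arbitrary patterns the question is coNP-complete.*

*(b) Deciding stability is coNP-complete for directed paths and for assignments, and $\Pi_2^p$-complete for travelling salesman tours. Hardness holds for $n=2$, unrestricted perturbations and entries in $\{0,1,2\}$.*

The proofs use four known results. A *polymorphism* of $\Gamma$ is an operation on $D$ that, applied coordinatewise, preserves every relation of $\Gamma$. Since $\Gamma$ contains all subsets of $D$, a polymorphism always returns one of its arguments.

**Fact A** [8]. A nonempty relation is definable if and only if all polymorphisms preserve it.

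**Fact B** [9]. If $\Gamma$ has no universal pair, solvability of $\Gamma$-systems is decidable in polynomial time. (In [9] the hypothesis is that on every pair some polymorphism is a semilattice, majority or minority operation. This is equivalent, by Fact A and Post's description of Boolean clones.)

**Fact C** [10, 11]. Let $\varnothing\ne G\subseteq D$. For $a,c,d\in D$ and $b_1,b_2\in G$, let $R$ be the least definable relation containing $(b_1,a,a)$, $(b_2,c,c)$ and $(d,a,c)$. Suppose that for every such choice the digraph $\{(u,u'):(b,u,u')\in R\text{ for some }b\in G\}$ has a directed path from $a$ to $c$. Then some polymorphism takes a value in $G$ whenever at most one of its arguments is outside $G$. (The hypothesis characterizes Jónsson absorption [10], which implies absorption for finite languages [11].)

**Fact D** [12]. From a CNF formula one can construct in polynomial time a graph, with distinct edges assigned to the literals, such that the traces of its Hamiltonian cycles on these edges are exactly the satisfying assignments.

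**Proof of Theorem 1.** Let $2\varepsilon>0$ be smaller than every positive difference between two entries of a row of $A$. If $t\subseteq F_k$ is a trajectory, $i\le k$ and $B\in\Xi(\varepsilon)$, then $t$ meets $E_i$ and

$$f_i(t,A+B)=v_i+\max_{j\in t\cap E_i}b_{ij}.\tag{1}$$

(i)⇒(ii) holds because $L^n(A+B)\ne\varnothing$.

(ii)⇒(iii). Suppose that $F_k\setminus C$ contains a trajectory $t$ while $F_{k+1}\setminus C$ is infeasible. Take any $0<\delta<\varepsilon$. In each row $i\le k$, raise the entries of $C_i$ by $\delta$ if $C_i\subseteq E_i^+$, and otherwise lower those of $E_i\setminus C_i$ by $\delta$. This defines $B\in\Xi(\varepsilon)$. Every $t'\in L^n(A)$ meets $C$. By (1), $f_i(t',A+B)\ge f_i(t,A+B)$ for all $i\le k$, with at least one strict inequality. Hence $L^n(A)\cap L^n(A+B)=\varnothing$.

(iii)⇒(i). Let $B\in\Xi(\varepsilon)$ and $t\in T\setminus L^n(A)$. Take the largest $k\ge0$ with $t\subseteq F_k$; then $k<n$. For $i\le k$ put

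$$\theta_i=\max_{j\in t\cap E_i}b_{ij},\qquad C_i=\{j\in E_i:b_{ij}>\theta_i\}.$$

If $\theta_i\ge0$, then $C_i\subseteq E_i^+$; otherwise $E_i\setminus C_i\subseteq E_i^-$. Since $t\subseteq F_k\setminus C$, there is a trajectory $t'\subseteq F_{k+1}\setminus C$ (trivially so if $k=0$). By (1), under $A+B$ it is no worse than $t$ in the first $k$ criteria. It is strictly better in the next one, since $f_{k+1}(t,A)>v_{k+1}$. Hence $t\notin L^n(A+B)$.

(iii)⇔(iv). Deleting the elements outside $F_{k+1}$ one at a time shows that (iv), for given $k$ and $I$, is equivalent to the following statement:

$$X_{k,I}\subseteq S\subseteq F_{k,I}\ \text{ and }\ S\text{ feasible}\quad\Longrightarrow\quad S\cap F_{k+1}\text{ feasible}.\tag{2}$$

Given the sets $C_i$, apply (2) with $I=\{i:C_i\not\subseteq E_i^+\}$ and $S=F_k\setminus C$ to obtain (iii). Conversely, given $I$ and $S$, put $C_i=E_i\setminus S$ for $i\in I$ and $C_i=E_i^+\setminus S$ otherwise. These sets are admissible, and $F_{k+1}\setminus C\subseteq S\subseteq F_k\setminus C$. So (iii) gives (2). ∎

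The next three lemmas serve the completeness results.

**Lemma 1.** *If membership in $T$ is decidable in polynomial time, stability is in $\Pi_2^p$. If feasibility is decidable in polynomial time, stability is in coNP.*

*Proof.* To certify instability, guess trajectories $t^0,t$, an index $k$ and sets $C_i$. With $v=f(t^0,A)$, check admissibility and $t\subseteq F_k\setminus C$. Then verify universally that no trajectory is better than $t^0$ or lies in $F_{k+1}\setminus C$. In the second case $v$ is found by $O(nm)$ feasibility tests, and a violation of (iii) is checked by two more. ∎

**Lemma 2.** *Let $X\subseteq F$ and $e\in F\setminus X$, where $X$ is infeasible and $F\setminus\{e\}$ is feasible. Let the first row of $A$ be $0$ on $X$, $1$ on $F\setminus X$ and $2$ elsewhere. Let the second row be $1$ at $e$ and $0$ elsewhere. Under unrestricted perturbations, $Z^2(A)$ is unstable if and only if $e$ is essential for $(X,F)$.*

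*Proof.* Here $v=(1,0)$ and $F_2=F\setminus\{e\}$, and the only pair in (iv) is $(X,F)$. ∎

The following construction adapts Bienstock's idea of two synchronized chains [13].

**Lemma 3.** *From a 3-CNF formula one can construct in polynomial time a hypergraph with two terminals and a hyperedge $e$ with the following properties. The hyperedge $e$ alone does not connect the terminals, and the other hyperedges together do. The formula is satisfiable if and only if some set $H$ of hyperedges does not connect the terminals while $H\cup\{e\}$ does.*

*Proof.* Let the formula have variables $\xi_1,\dots,\xi_r$ and $q$ clauses, $r,q\ge1$. Take vertices $p_0,\dots,p_{r+q}$ and $p'_0,\dots,p'_r$, with terminals $p_0,p'_0$, and put $e=\{p_{r+q},p'_r\}$.

For each literal $\ell$ of $\xi_i$, take a hyperedge $h_\ell$ containing $p_{i-1},p_i$ and a hyperedge $h'_\ell$ containing $p'_{i-1},p'_i$. For each literal $\ell$ of clause $k$, take a hyperedge $h_{k,\ell}$ containing $p_{r+k-1},p_{r+k}$. All three kinds carry the label $\ell$. Add a new common vertex to each of the pairs $(h_\ell,h'_{\bar\ell})$, $(h_{k,\ell},h_{\bar\ell})$ and $(h_{k,\ell},h'_{\bar\ell})$. The first two properties are clear.

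Given a satisfying assignment, let $H$ consist of the hyperedges with true labels. They form two disjoint chains, which $e$ joins.

Conversely, let $H$ be as in the statement. The component of each terminal in $H$ meets $e$. We show by induction on $i$ that, for some literal $\ell$ of $\xi_i$, the set $H$ contains $h_\ell$ and $h'_\ell$ and no hyperedge labelled $\bar\ell$.

The hyperedges found at earlier steps share no new vertex with another member of $H$. Since both components must reach $e$, the set $H$ contains $h_\ell$ and $h'_{\ell'}$ for some literals $\ell,\ell'$ of $\xi_i$. These are connected to different terminals, so they are disjoint and $\ell=\ell'$. Every hyperedge labelled $\bar\ell$ meets both and is therefore absent. This completes the induction.

Declare these literals true. No two members of $H$ share a new vertex, and the component of $p_0$ meets $e$. So every clause contains a true literal. ∎

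We turn to the algorithm. In Lemmas 4–8 the language $\Gamma$ has no switch, and $\Sigma\subseteq D^V$ is a nonempty definable relation. Write $\Sigma_Z$ for its projection onto $Z\subseteq V$, $D_x$ for the range of $x$ in $\Sigma$, and $\Sigma[x\in Q]$ for $\{s\in\Sigma:s_x\in Q\}$. Restricting variables to subsets preserves definability. The product decompositions below are in the spirit of the rectangularity arguments of [9].

For Lemmas 4 and 5 fix an affine pair $P$; sums in $P$ are taken modulo 2. A function $y:\Sigma\to P$ is definable if its graph is. Sums of definable functions are definable. A set $Z$ *determines* $y$ if $y(s)$ depends only on $s_Z$. A *bit* of $x$ is a definable map of $D_x$ onto $P$, which we also regard as a function on $\Sigma$.

**Lemma 4.** *Let $y:\Sigma\to P$ be definable and let $Z\subseteq V$.*

*(a) If $Z$ does not determine $y$, then $y$ takes both values over every tuple of $\Sigma_Z$.*

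*(b) If $Z$ determines $y$, then $y$ is a constant plus a sum of bits of variables in $Z$.*

*(c) If $Z$ does not determine $y$, and each single variable of a nonempty set $J$ does, then $\Sigma_{J\cup Z}=\Sigma_J\times\Sigma_Z$.*

*Proof.* (a) Otherwise choose $\alpha,\beta\in\Sigma_Z$ at minimum Hamming distance such that $y$ takes both values over $\alpha$ and a single value $c$ over $\beta$. Restrict every $z\in Z$ to $\{\alpha_z,\beta_z\}$. By minimality, only $\alpha$ and $\beta$ remain in $\Sigma_Z$. Choose $z$ with $\alpha_z\ne\beta_z$. The triples $(s_z,u,u')$, where $s$ is in the restricted relation and $u+u'=y(s)+c$, form a switch of type (S1) with $d=\alpha_z$. This is a contradiction.

(b) Use induction on $|Z|$; the case $Z=\varnothing$ is trivial. Choose $z\in Z$. We may assume that $Z'=Z\setminus\{z\}$ does not determine $y$. For $\gamma\in D_z$ let $\Phi(\gamma)\subseteq\Sigma_{Z'}$ be the set of tuples compatible with $\gamma$, and write $y=y(\gamma,\zeta)$ for $\zeta\in\Phi(\gamma)$.

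Call $\alpha,\beta\in D_z$ opposite if $y(\alpha,\zeta_0)\ne y(\beta,\zeta_0)$ for some $\zeta_0\in\Phi(\alpha)\cap\Phi(\beta)$. An opposite pair exists. For every such pair, (a) applied to $\Sigma[z\in\{\alpha,\beta\}]$ and $Z'$ gives

$$\Phi(\alpha)=\Phi(\beta),\qquad y(\beta,\cdot)=y(\alpha,\cdot)+1.$$

For any $\gamma\in D_z$, (a) applied to $\Sigma[z\in\{\alpha,\beta,\gamma\}]$ shows that $\gamma$ is opposite to $\alpha$ or to $\beta$. So all sets $\Phi(\gamma)$ coincide, and the functions $y(\gamma,\cdot)$ differ by constants. Therefore $\varphi(\gamma)=y(\gamma,\zeta_0)$ is a bit of $z$, and $Z'$ determines $y+\varphi$.

(c) For $\alpha\in\Sigma_J$ let $\Phi(\alpha)\subseteq\Sigma_Z$ be the set of compatible tuples. Now call $\alpha,\beta$ opposite if $y(\alpha)\ne y(\beta)$ and $\Phi(\alpha)$ meets $\Phi(\beta)$. An opposite pair exists. Restricting each $x\in J$ to $\{\alpha_x,\beta_x\}$ leaves only $\alpha$ and $\beta$ in $\Sigma_J$, because each $x$ determines $y$. So (a) gives $\Phi(\alpha)=\Phi(\beta)$ for every opposite pair.

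Let $\gamma\in\Sigma_J$, say with $y(\gamma)=y(\alpha)$. After each $x\in J$ is restricted to $\{\alpha_x,\beta_x,\gamma_x\}$, the only tuple of $\Sigma_J$ with value $y(\beta)$ is $\beta$. By (a), $\gamma$ is opposite to $\beta$. Hence all sets $\Phi(\gamma)$ coincide. ∎

By (a) and (b), each coordinate of a nonempty definable relation on $P$ is either unconstrained by the preceding ones or an affine function of them. So every such relation is an affine subspace. It follows that a variable has at most one bit, up to adding 1. Indeed, two bits with nonconstant sum take at least three pairs of values, and restricting the variable would define a three-element relation on $P$.

Put two variables that have bits in the same *class* if the sum of their bits is constant on $\Sigma$. Let $J_1,\dots,J_q$ be the classes, and let $J_0$ be the set of variables without bits. Normalize the bits in $J_i$ so that they equal one function $y_i$ on $\Sigma$. Then $J_i$ is exactly the set of variables that determine $y_i$. Let $\Lambda\subseteq P^q$ be the image of $\Sigma$ under $(y_1,\dots,y_q)$.

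**Lemma 5.** *A tuple $s$ lies in $\Sigma$ if and only if $s_{J_i}\in\Sigma_{J_i}$ for $0\le i\le q$ and $(y_1(s),\dots,y_q(s))\in\Lambda$.*

*Proof.* We make two observations. First, for $i\ge1$ and $l\ne i$, the set $J_l$ does not determine $y_i$, by Lemma 4(b). So $\Sigma_{J_i\cup J_l}=\Sigma_{J_i}\times\Sigma_{J_l}$ by Lemma 4(c).

Second, the bit vectors occurring over a tuple $\alpha\in\Sigma_{J_i}$ fill the set $\{\lambda\in\Lambda:\lambda_i=y_i(\alpha)\}$, or all of $\Lambda$ if $i=0$. Otherwise they form a proper affine subspace of that set, and some sum of bits is constant on the subspace but not on the set. By Lemma 4(a), $J_i$ determines this sum. By Lemma 4(b), the sum is constant on the whole set, a contradiction.

Let $s$ satisfy the conditions. Fix the variables of $J_0$ to $s_{J_0}$. Then, for $i=1,\dots,q$ in turn, choose $\beta\in\Sigma_{J_i}$ with $y_i(\beta)\ne y_i(s)$ and restrict each $x\in J_i$ to $\{s_x,\beta_x\}$. By the two observations, applied to the current relation, each step preserves $\Lambda$ and the projections onto the other sets $J_l$. Hence it also preserves the classes. The final relation therefore contains a tuple with the same bits as $s$, and this tuple is $s$. The converse is trivial. ∎

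Call a class $J_i$ *dependent* if $V\setminus J_i$ determines $y_i$. By Lemma 4(b) this means that $y_i$ is an affine function of the other $y_l$. The coordinates of the remaining classes are unconstrained in $\Lambda$. Let $K$ be the union of the dependent classes. Lemma 5 has three consequences.

(P1) For $i\ge1$ and $c\in P$, the relation $\{s\in\Sigma:y_i(s)=c\}$ is the product of its projections onto $J_i$ and $V\setminus J_i$.

(P2) If $J_i$ is not dependent, then $\Sigma=\Sigma_{J_i}\times\Sigma_{V\setminus J_i}$.

(P3) $\Sigma=\Sigma_K\times\Sigma_{V\setminus K}$, and $K$ is empty or contains at least two classes.

For $\varnothing\ne Q\subseteq D_x$, call $(x,Q)$ *active* if, for some affine pair, $x$ lies in a dependent class of $\Sigma[x\in Q]$. Call $\Sigma$ *inert* if no $(x,Q)$ is active. Equality and nonempty unary relations are inert. If $\Gamma$ has no affine pair, every $\Sigma$ is inert.

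**Lemma 6.** *Projections and nonempty conjunctions of inert relations are inert.*

*Proof.* Classes of a projection are traces of classes. So a pair $(x,Q)$ that is active in a projection is active in the original relation.

Let $\Sigma$ be a conjunction of inert relations. Repeated variables in a constraint can be removed using equality and projection. Suppose that $x$ has a bit $y$ in $\Sigma'=\Sigma[x\in Q]$, with class $J$. Take $s,s'\in\Sigma'$ with $y(s)\ne y(s')$. Let $s''$ agree with $s'$ on $J$ and with $s$ elsewhere. It suffices to show that $s''$ satisfies each constraint $R$, since then $J$ is not dependent.

For $z\in J$ in the scope of $R$, let $Q_z$ be its range in $\Sigma'$. The bit of $z$ in $\Sigma'$ is also a bit in $R[z\in Q_z]$; let $I_z$ be its class there. This relation contains the projection of $\Sigma'$ onto the scope, so $I_z\subseteq J$. Since $R$ is inert, (P2) applies to $I_z$.

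Start with $s$ on the scope of $R$. For each such $z$ in turn, replace the coordinates in $I_z$ by those of $s'$. The current value of $z$ always lies in $Q_z$, so by (P2) the tuple stays in $R$. At the end it agrees with $s''$. ∎

**Lemma 7.** *There is a constant $\kappa=\kappa(\Gamma)$ such that, for every $\Gamma$-system with an inert solution set, all minimal cuts of $V\times D$ have at most $\kappa$ elements.*

*Proof.* Let $\Gamma_0$ consist of the empty set and all inert definable relations whose arity is at most the largest arity in $\Gamma$. An inert solution set is the conjunction of its projections onto the scopes of the constraints, so it is the solution set of a $\Gamma_0$-system. The language $\Gamma_0$ has no switch. By Lemma 6 it has no affine pair, since $x+y+z=0$ is not inert. In the rest of this proof, definability and polymorphisms refer to $\Gamma_0$.

Fix $d\in D$. We verify the hypothesis of Fact C for $G=D\setminus\{d\}$. In a counterexample $(a,c)$ is not an arc, so the third generator begins with $d$ and $a\ne c$. Write $a=1$, $c=0$ and $P=\{0,1\}$. Then $R\subseteq D\times P^2$ contains $(d,1,0)$. The pairs occurring in $R$ with $w\ne d$ include $00$ and $11$ but not $10$.

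If the order on $P$ were definable, $R(w,u,u')\wedge(u'\le u)$ would be a switch. So it is not definable. Consequently $01$ does not occur with $w\ne d$, but it does occur in the projection of $R$ onto $P^2$. Thus $(d,0,1)\in R$. As $R$ is not a switch, it omits $(d,0,0)$ or $(d,1,1)$. The situation is now symmetric in $0$ and $1$, so assume the former.

Choose $b\ne d$ with $(b,0,0)\in R$, and define

$$R^*(z,u,u')\iff\exists w\in\{b,d\}\ \ \big(R(w,z,0)\wedge R(w,u,u')\big).$$

Here $z=0$ forces $w=b$, and $z=1$ forces $w=d$. So $R^*$ contains $000,110,101$ and omits $100,010,001$. It contains $011$, since otherwise its first two coordinates define an order. It omits $111$, since otherwise $R^*(z,u,u)$ defines an order. Hence $R^*$ is the relation $z+u+u'=0$, a contradiction.

By Fact C there is a polymorphism $g$, of some arity $k=k_d$, that does not return $d$ when at most one argument equals $d$. Suppose that a minimal cut $C$ contains distinct elements $(x_1,d),\dots,(x_k,d)$. By minimality, for each $l$ there is a solution $s^l$ meeting $C$ only in $(x_l,d)$. The solution $g(s^1,\dots,s^k)$ avoids these $k$ elements. It avoids the rest of $C$ because $g$ returns one of its arguments. This is impossible, so $\kappa=\sum_d k_d$ suffices. ∎

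**Lemma 8.** *Given a $\Gamma$-system and sets $X\subseteq F$, the elements essential for $(X,F)$ can be found in polynomial time.*

*Proof.* Forbid the elements outside $F$ by unary constraints. If no solution remains, nothing is essential. Otherwise let $\Sigma$ be the solution set, and put $\mu=\sum_x(|D_x|-1)$.

Fact B lets us find solutions and ranges, test inclusions between relations $\Sigma[x\in Q]$, and find their classes. Bits are read from a fixed finite table. Dependence of a class is tested on two copies of the system that share the variables outside the class. So all active pairs can be listed.

A *block* is a set $J\subseteq V$ with nonempty sets $Q_x\subseteq D_x$, $x\in J$, such that all $\Sigma[x\in Q_x]$ equal one relation $\Sigma'$, and $\Sigma'=\Sigma'_J\times\Sigma'_{V\setminus J}$. Its weight is $\omega=\sum_{x\in J}(|Q_x|-1)$. The block is *proper* if $0<\omega<\mu$.

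*Step 1. A proper block splits the task.* This step is a modular decomposition in the sense of [14]. Let $M=\{(x,d):x\in J,\ d\in Q_x\}$. Feasibility of a set $S\supseteq X$ has the form

$$g_0(S)\vee\big(h(S)\wedge g_1(S)\big),$$

where $g_0$, $h$ and $g_1$ say that $S$ contains all elements of some tuple of $\Sigma\setminus\Sigma'$, $\Sigma'_J$ and $\Sigma'_{V\setminus J}$, respectively. The function $h$ depends only on $S\cap M$, and $g_0,g_1$ depend only on $S\setminus M$. Fix $s\in\Sigma'$.

The *inner* task restricts each $x\in J$ to $Q_x$. It fixes each $x\notin J$ to $s_x$ and adds $(x,s_x)$ to $X$. Its feasibility function is $h$.

The *outer* task forbids the values $Q_x\setminus\{s_x\}$ and adds $(x,s_x)$ to $X$, for all $x\in J$. If $h(X)$ was false, one of these pairs, $e^*$, is then removed from $X$. The feasibility function is $g_0\vee([e^*\in S]\wedge g_1)$ in that case, and $g_0\vee g_1$ otherwise.

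Hence an element outside $M$ is essential exactly when it is essential in the outer task. An element of $M$ is essential exactly when it is essential in the inner task and $e^*$ exists and is essential in the outer task. The values of $\mu$ in the two tasks are $\omega$ and $\mu-\omega$. Repeated splitting therefore produces at most $\mu$ final tasks, each obtained from the given system by unary constraints.

*Step 2. Finding a block.* If $\Sigma$ is inert, list its minimal cuts using Lemma 7. Otherwise choose an active $(x,Q)$ for which $\Sigma'=\Sigma[x\in Q]$ is maximal under inclusion. For an affine pair witnessing its activity, let $K$ be the union of the dependent classes of $\Sigma'$. Let $Q_z$ be the range of $z$ in $\Sigma'$. We claim that $\Sigma''=\Sigma[z\in Q_z]$ equals $\Sigma'$ for every $z\in K$. Clearly $\Sigma''\supseteq\Sigma'$.

Suppose first that the class $J$ of $z$ in $\Sigma'$ does not contain $x$. Take $s\in\Sigma'$. A tuple of $\Sigma''$ that agrees with $s$ outside $J$ has its $x$-value in $Q$. So it lies in $\Sigma'$ and, as $J$ is dependent, gives the same bit of $z$. By Lemma 4(a), $V\setminus J$ determines this bit on all of $\Sigma''$. The class of $z$ in $\Sigma''$ is contained in $J$ and is therefore dependent. Thus $(z,Q_z)$ is active, and $\Sigma''=\Sigma'$ by maximality.

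If $x\in J$, choose $z'\in K\setminus J$ by (P3). We have just shown that $(z',Q_{z'})$ also defines $\Sigma'$, so it can take the place of $(x,Q)$. This proves the claim.

By the claim and (P3), $K$ with the sets $Q_z$ is a block of positive weight. If it is not proper, then $\Sigma'=\Sigma$ and all variables outside $K$ are constant. Suppose in this case that some $|D_z|\ge3$. Some value $c$ of the bit of $z$ has at least two preimages. By (P1), the class of $z$, with the preimages of $c$, is a proper block.

*Step 3. The remaining case.* Every nonconstant variable now has a bit that is a bijection onto $P$. So $\Sigma$ is an affine space over $GF(2)$. We find an affine basis by repeatedly asking for a solution that violates one of the equations of the affine hull of the solutions already found.

The indicator $\chi_j$ that a solution uses element $j$ is an affine function on $\Sigma$. A set $C$ is a cut exactly when the equations $\chi_j=0$, $j\in C$, are inconsistent, that is, when these functions span the constant $1$. Hence $j\notin X$ is essential exactly when $\chi_j$ and $1$ lie in a common circuit of the vector matroid formed by $1$ and all $\chi_{j'}$, $j'\notin X$. This means that they lie in the same connected component. The components are found from the fundamental circuits of one base [15]. ∎

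**Proof of Theorem 2.** Membership in $\Pi_2^p$ and in coNP follows from Lemma 1 and Fact B.

*Algorithms.* If there is no switch, compute $v$ and check (iv) by Lemma 8. There are $n-1$ pairs for unrestricted perturbations and fewer than $2^n$ in general.

In class I, Lemma 7 applies to every solvable system, so the minimal cuts of $F_{k+1}$ have at most $\kappa$ elements. If (iii) fails, then $C$ contains such a cut. Keep at most $\kappa$ sets $C_i$ that cover it, and replace the others by $\varnothing$. Condition (iii) still fails, and by the proof of Theorem 1, (iv) fails for some $I$ with $|I|\le\kappa$. So polynomially many pairs suffice.

*Hardness in class II.* Given a 3-CNF formula with $q\ge1$ clauses, form disjoint bundles of elements: $\{o\}$, a bundle $\{g_\xi,g_{\bar\xi}\}$ for each variable $\xi$, and $\{e,c_1,\dots,c_q\}$. Represent each member $j$ of a bundle by the element $(x_j,1)$, where $x_j$ ranges over an affine pair, and impose $\sum x_j=1$ on each bundle. A set containing all elements outside the bundles is feasible exactly when it meets every bundle.

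For each literal $\ell$, take a row equal to $1$ at $o$, at $g_\ell$ and at each $c_k$ whose clause contains $\ell$. Take a last row equal to $1$ at $e$. All other entries are $0$. Column $o$ is unrestricted and all other entries are exact.

Then $v=(1,\dots,1,0)$, $F_k=N_m$ for $k<n$, and $F_n=N_m\setminus\{e\}$. The admissible sets of row $\ell$ that avoid $o$ are $\varnothing$ and $E_\ell\setminus\{o\}$. So (iii) fails exactly when some set of literals without a complementary pair meets every clause, that is, when the formula is satisfiable.

*Hardness in class III.* Let $R$, with $P$ and $d$, be a switch, and take the hypergraph of Lemma 3. Its vertices become variables over $P$, with $p_0=0$ and $p'_0=1$. For each hyperedge $h=\{z_1,\dots,z_k\}$ add a variable $w_h$. In case (S1) impose $R(w_h,z_1,z_l)$ for $2\le l\le k$. In case (S2) add variables $u_h,u'_h$ and impose $R(w_h,u_h,u'_h)$ and $u'_h\le z_l\le u_h$ for all $l$. Replace the definable relations by their definitions.

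In both cases the constraints of $h$ allow all values of $z_1,\dots,z_k$ if $w_h=d$ is available, and exactly the constant tuples otherwise. Let $F$ be the set of all elements, and let $X$ omit just the elements $(w_h,d)$. A set $S\supseteq X$ is feasible exactly when the hyperedges with $(w_h,d)\notin S$ do not connect the terminals. Apply Lemma 2 to the element $(w_e,d)$. By Lemma 3 its hypotheses hold, and the resulting problem is unstable exactly when the formula is satisfiable.

*Hardness in class IV.* Take a sentence $\forall\xi_1\dots\xi_r\,\exists\eta\ \psi$ with $\psi$ in 3-CNF. Add $\xi_0\vee\zeta$ to every clause, where $\xi_0,\zeta$ are new variables, and express the result on a universal pair. Let $F$ be the set of all elements. Let $X$ omit just $e=(\zeta,1)$ and the elements $(\xi_i,0),(\xi_i,1)$, $0\le i\le r$.

Then $X$ is infeasible, and $F\setminus\{e\}$ is feasible by the choice $\xi_0=1$. The element $e$ is essential exactly when some assignment of $\xi_0,\dots,\xi_r$ has no extension with $\zeta=0$, that is, when the sentence is false. Lemma 2 completes the proof. ∎

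**Proof of Theorem 3.** Membership follows from Lemma 1.

(a) If $F$ is infeasible or $X$ is feasible, no edge is essential for $(X,F)$. Otherwise contract the edges of $X$ in the graph with edge set $F$. For spanning trees, the essential edges are those that do not become loops. For paths, they are the edges on simple paths between the terminals. These are the edges in the same biconnected component as an added edge joining the terminals. Both sets are found in time $O(m)$, and (iv) gives the time bounds.

For hardness, use the construction for class II, with the bundles realized as sets of parallel edges joined in series.

(b) Take the vertices of the hypergraph of Lemma 3. For each hyperedge $h$ add two vertices $h^-,h^+$, an arc $(h^-,h^+)$, and arcs $(z,h^-)$ and $(h^+,z)$ for all $z\in h$. Let $F$ be the set of all arcs, and let $X$ omit just the arcs $(h^-,h^+)$. A set $S\supseteq X$ contains a path from $p_0$ to $p'_0$ exactly when the hyperedges with $(h^-,h^+)\in S$ connect the terminals. Lemmas 2 and 3 give hardness for directed paths.

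For assignments, index the rows by the vertices of this digraph other than $p'_0$, and the columns by those other than $p_0$. Identify arcs with cells, dropping the arcs that leave $p'_0$ or enter $p_0$. Add the diagonal cells $(z,z)$ to both $X$ and $F$. A path extends to an assignment by diagonal cells. Conversely, following an assignment from $p_0$ gives a path to $p'_0$. So feasibility is unchanged, and Lemma 2 applies again.

For tours, apply Fact D to the formula used for class IV. Let $F$ be the edge set of the resulting graph, inside the complete graph on its vertices. Let $X$ omit the edge $e$ of the literal $\zeta$ and the edges of all literals of $\xi_0,\dots,\xi_r$. The argument for class IV applies unchanged. ∎

All four classes occur. Linear equations modulo 2 on $D=\{0,1\}$ give class II, since every nonempty definable relation is affine. The other three classes arise in scheduling jobs in the time slots $D=\{0,1,2\}$.

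Precedence constraints $x\le z$ give class I. Unsolvability is witnessed by one chain of lower bounds, in which each unavailable element raises the bound by one, so minimal cuts have at most three elements. By the constructions above, a switch or an affine pair would produce arbitrarily large minimal cuts.

Adding time lags $x\le z+1$ gives class III. The relation $u'\le u\le w\le u'+1$, with $u,u'\in\{0,1\}$ and $d=1$, is a switch, and the polymorphism $\min$ excludes a universal pair. This language also has a majority polymorphism, the median. So majority, which ensures tractability in the Boolean case [6], no longer does so for three values.

Adding conflicts $x\ne z$ gives class IV, since the idempotent polymorphisms of a triangle are projections.

## Literature

1. V. Emelichev, E. Gurevsky. Postoptimal analysis of lexicographic combinatorial minimax problems. Belarusian State University, Minsk.
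2. E.E. Gurevskii, V.A. Emelichev. On five types of stability of the lexicographic variant of the combinatorial bottleneck problem // Discrete Mathematics and Applications. 2009. V. 19. N 4. PP. 337–348.
3. V.A. Emelichev, A.V. Karpuk, K.G. Kuzmin. On quasistability of the lexicographic minimax combinatorial problem with decomposing variables. (In Russian) // Diskretnyi Analiz i Issledovanie Operatsii. 2010. V. 17. N 3. PP. 32–45.
4. K.G. Kuzmin, Yu.V. Nikulin, M.M. Mäkelä. On necessary and sufficient conditions for stability and quasistability in combinatorial multicriteria optimization // Control and Cybernetics. 2017. V. 46. N 4. PP. 361–382.
5. N. Chakravarti, A.P.M. Wagelmans. Calculation of stability radii for combinatorial optimization problems // Operations Research Letters. 1998. V. 23. PP. 1–7.
6. N. Creignou, B. Zanuttini. A complete classification of the complexity of propositional abduction // SIAM Journal on Computing. 2006. V. 36. N 1. PP. 207–229.
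7. G. Nordh, B. Zanuttini. What makes propositional abduction tractable // Artificial Intelligence. 2008. V. 172. N 10. PP. 1245–1284.
8. D. Geiger. Closed systems of functions and predicates // Pacific Journal of Mathematics. 1968. V. 27. N 1. PP. 95–100.
9. A.A. Bulatov. Complexity of conservative constraint satisfaction problems // ACM Transactions on Computational Logic. 2011. V. 12. N 4. Article 24.
10. L. Barto, A. Kazda. Deciding absorption // International Journal of Algebra and Computation. 2016. V. 26. N 5. PP. 1033–1060. arXiv:1512.07009.
11. L. Barto, J. Bulín. Deciding absorption in relational structures // Algebra Universalis. 2017. V. 78. N 1. PP. 3–18. arXiv:1601.06450.
12. C. Grüne, L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization // arXiv:2311.10540.
13. D. Bienstock. On the complexity of testing for odd holes and induced odd paths // Discrete Mathematics. 1991. V. 90. N 1. PP. 85–92.
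14. Z.W. Birnbaum, J.D. Esary. Modules of coherent binary systems // Journal of the Society for Industrial and Applied Mathematics. 1965. V. 13. N 2. PP. 444–462.
15. J. Oxley. Matroid Theory. 2nd ed. Oxford University Press, Oxford (2011).
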